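\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\thS}{\theta_{y}^{S}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the improvement theorem for a selected
bivariate normal population under LINEX loss}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two independent bivariate normal populations have unknown mean vectors and
the same known covariance matrix. The population with the larger observed
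first coordinate is selected, and the mean $\thS$ of its second coordinate
is estimated under LINEX loss. The main theorem of Arshad, Abdalghani and
Meena (2019) improves an equivariant estimator of $\thS$ by truncation. We
prove it by finding the sign of one derivative at one point. No conditional
density, optimization over the parameters or division into cases is needed.
The proof covers all pairs of mean vectors whose two coordinates are ordered
in the same way, which is the set described by the distributional formulas
of that paper. We show that the theorem is false at every other pair. A
short proof of the accompanying admissibility theorem is also given.
\end{abstract}

\section{Introduction}

An experimenter who chooses between two treatments on the basis of one
response often needs to estimate the mean of a second response for the
chosen treatment. The estimand then depends on the data, so this is a
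problem of estimation after selection. For univariate normal populations,
such problems go back to Putter and Rubinstein (1968) and Dahiya (1974).
Parsian and Farsipour (1999) and Misra and van der Meulen (2003) studied them
under the LINEX loss (see Zellner (1986))
\begin{equation}\label{loss}
L(\delta,\theta)=\ell(\delta-\theta),\qquad \ell(x)=e^{ax}-ax-1,
\end{equation}
where $a\ne0$ is given. The function $\ell$ is strictly convex, with minimum
$\ell(0)=0$. The bivariate problem was treated by Mohammadi and Towhidi
(2017) for squared error loss, and by Arshad et al.\ (2019) for the loss
\eqref{loss}.

Let $\bZ_i=(X_i,Y_i)^\intercal$, $i=1,2$, be independent observations from
the populations $\pi_i\equiv N_2(\bth^{(i)},\bS)$. The means
$\bth^{(i)}=(\theta_x^{(i)},\theta_y^{(i)})^\intercal$ are unknown, while
\[
\bS=\begin{bmatrix}\sigma_{xx}&\sigma_{xy}\\ \sigma_{xy}&\sigma_{yy}\end{bmatrix}
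\]
is known and positive definite. The population with the larger $X_i$ is
selected, and the estimand is
\[
\thS=\begin{cases}\theta_y^{(1)},&\text{if } X_1>X_2,\\
\theta_y^{(2)},&\text{if } X_1\le X_2.\end{cases}
\]
Write $X_{(1)}\le X_{(2)}$ for the ordered $X$-values and $Y_{[1]},Y_{[2]}$
for the $Y$-values paired with them. Ties have probability zero and are
ignored. The location and permutation equivariant estimators are
\begin{equation}\label{equi}
\delta_\varphi=Y_{[2]}+\varphi(\bT),\qquad
\bT=\big(X_{(1)}-X_{(2)},\;Y_{[1]}-Y_{[2]}\big)^\intercal,
\end{equation}
where $\varphi$ is a real measurable function on the half-plane
$\HH=\{\bt=(t_1,t_2)^\intercal:t_1<0\}$. We put
\[
\be=(\eta_x,\eta_y)^\intercal=\bth^{(1)}-\bth^{(2)},\qquad
\rho=\frac{\sigma_{xy}}{\sqrt{\sigma_{xx}\sigma_{yy}}},\qquad
\xi=\sqrt{\frac{\sigma_{yy}}{\sigma_{xx}}}.
\]
The risk $E\,\ell(\delta_\varphi-\thS)\in[0,\infty]$ depends on the means
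only through $\be$, and is written $R(\delta_\varphi,\be)$. The standard
normal distribution function is $\Phi$.

The main theorem of Arshad et al.\ (2019), their Theorem 3, says that
$\delta_\varphi$ is improved by truncating $\varphi$ at two explicit bounds.
Their proof, the only one known to us, follows Brewster and Zidek (1974) and
has four steps. It finds the conditional density of $Y_{[2]}-\thS$ given
$\bT$, computes the conditional moment generating function, bounds the
conditionally optimal value of $\varphi$ over the parameters, and compares
conditional risks in three cases. The first three steps are their Lemmas 2
and 3, which are stated there without proof. Masihuddin and Misra (2022,
Theorem 4.1) follow the same plan to obtain a truncation at the pooled mean
in a univariate two-stage model with squared error loss.

We keep the idea of Brewster and Zidek (1974) of comparing estimators at each
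value of $\bT$, but we measure all estimators from the pooled mean instead
of from $Y_{[2]}$. The pooled mean is independent of $\bT$ and of the
selection, so it contributes only a constant to the risk. What remains is
the integral of a convex function whose slope at zero factors, and the
theorem follows from the signs of the factors. Two classical devices are
used. One is the independence of the sum and the difference of $\bZ_1$ and
$\bZ_2$. The other is the pairing of a sample point with its reflection,
familiar from the proof that positive-part shrinkage estimators reduce risk
(see Lehmann and Casella (1998, Chapter 5)).

The parameter set needs a comment. Arshad et al.\ (2019) index the risk by
$\bth^*=(|\eta_x|,|\eta_y|)^\intercal\in\mathbb{R}_+^2$, and the formulas in
their Lemma 2 take the mean of $\bZ_1-\bZ_2$ to be $\pm\bth^*$. This is
correct exactly when $\eta_x\eta_y\ge0$, a condition which they do not
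state. We prove their risk inequality on the whole of this set, that is, for
$\be=\pm\bth^*$ with $\bth^*\in\mathbb{R}_+^2$ arbitrary. We also show that
the theorem fails at every $\be$ outside it.

The estimators are defined in Section 2. Section 3 gives a short proof of
the admissibility theorem of Arshad et al.\ (2019), and is not needed later.
The main theorem is proved in Section 4. Section 5 deals with the case
$\eta_x\eta_y<0$.

\section{Estimators of $\thS$}

The simplest estimators of the form \eqref{equi} make up the class
\[
\mathcal{Q}_d=\{\delta_d=Y_{[2]}+d:\ d\in\mathbb{R}\}.
\]
Our point of reference is the pooled estimator
\[
\delta_P=\frac{Y_1+Y_2}{2}-\frac{a\sigma_{yy}}{4}=Y_{[2]}+\varphi_P(\bT),
\qquad \varphi_P(\bt)=\frac{t_2}{2}-\frac{a\sigma_{yy}}{4}.
\]
Define $u=u(\bt)$ and $v=v(\bt)$ by
\begin{equation}\label{uv}
(u,v)^\intercal=\bS^{-1}\bt+(0,a/2)^\intercal .
\end{equation}
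Explicitly,
\[
u=\frac{\xi t_1-\rho t_2}{(1-\rho^2)\sqrt{\sigma_{xx}\sigma_{yy}}},\qquad
v=\frac{t_2-\xi\rho t_1+\frac{a}{2}\sigma_{yy}(1-\rho^2)}{(1-\rho^2)\sigma_{yy}}.
\]
The truncation bounds of Arshad et al.\ (2019) are defined by the signs of
these two numerators. They are
\[
\varphi_I=\begin{cases}\varphi_P,&\text{if } u<0\text{ and }v<0,\\
-\infty,&\text{otherwise,}\end{cases}
\qquad
\varphi_S=\begin{cases}\varphi_P,&\text{if } u>0\text{ and }v>0,\\
\infty,&\text{otherwise.}\end{cases}
\]
The truncated version of $\delta_\varphi$ is
\begin{equation}\label{trunc}
\delta_\varphi^*=Y_{[2]}+\varphi^*(\bT),\qquad
\varphi^*=\max\{\varphi_I,\min(\varphi,\varphi_S)\}.
\end{equation}

\section{An Admissibility Result}

Theorem \ref{adm} below is Theorem 2 of Arshad et al.\ (2019). Like them, we
find the range of the optimal constant $d$. The following lemma, obtained by
the usual exponential tilting of a normal law, replaces their use of the
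density of $Y_{[2]}-\thS$.

\begin{lemma}\label{tilt}
Let $W=Y_{[2]}-\thS$ and $b=a\sigma_{xy}$. Then
\[
E\,e^{aW}=e^{a^2\sigma_{yy}/2}\,
\big\{1+\operatorname{sgn}(b)\,P(|X_1-X_2|<|b|)\big\}.
\]
\end{lemma}

\begin{proof}
Multiplying the density of $\bZ_i$ by
$\exp\{a(y_i-\theta_y^{(i)})-a^2\sigma_{yy}/2\}$ gives the density of
$\bZ_i+(b,a\sigma_{yy})^\intercal$. Splitting the expectation according to
the selected population, we get
\[
e^{-a^2\sigma_{yy}/2}\,E\,e^{aW}=P(X_1-X_2>-b)+P(X_1-X_2\le b).
\]
For $b\ge0$, the half-lines $(-b,\infty)$ and $(-\infty,b]$ cover
$\mathbb{R}$ and overlap in $(-b,b]$. For $b<0$, they are disjoint and leave
out $(b,-b]$.
\end{proof}

\begin{theorem}\label{adm}
Let $d_0$ and $d_1$ be the minimum and the maximum of the two numbers
\[
-\frac{a\sigma_{yy}}{2}\qquad\text{and}\qquad
-\frac{a\sigma_{yy}}{2}
-\frac1a\ln\left\{2\Phi\left(\frac{a\sigma_{xy}}{\sqrt{2\sigma_{xx}}}\right)\right\}.
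\]
Under the loss \eqref{loss}, $\delta_d$ is admissible within $\mathcal{Q}_d$
if and only if $d_0\le d\le d_1$.
\end{theorem}

\begin{proof}
With $\Psi=-a^{-1}\ln E\,e^{aW}$, we have
\[
R(\delta_d,\be)=\ell(d-\Psi)-a(\Psi+EW),
\]
where the last term does not involve $d$. Since
$X_1-X_2\sim N(\eta_x,2\sigma_{xx})$, the probability in Lemma \ref{tilt} is
continuous in $\eta_x$, is largest at $\eta_x=0$, and tends to $0$ as
$|\eta_x|\to\infty$. Hence the range of $\Psi$ has closure $[d_0,d_1]$. If
$d$ is outside this interval, the nearer endpoint has smaller risk at every
$\be$. If $d\in[d_0,d_1]$ and $d'\ne d$, take parameters along which
$\Psi\to d$. Then $R(\delta_{d'},\be)-R(\delta_d,\be)\to\ell(d'-d)>0$, so
$\delta_{d'}$ does not dominate $\delta_d$.
\end{proof}

\section{The Main Result on Improved Estimators}

We first write the risk as an integral over $\HH$. Let $f$ be the density of
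$\bD=\bZ_1-\bZ_2\sim N_2(\be,2\bS)$, and put
\[
G_{\bt}(x)=\ell\Big(x+\frac{\eta_y}{2}\Big)f(\bt)
+\ell\Big(x-\frac{\eta_y}{2}\Big)f(-\bt).
\]
For each $\bt$, this is a nonnegative and strictly convex function of $x$.

\begin{lemma}\label{risk}
Let $h=\varphi-\varphi_P$. For every $\be\in\mathbb{R}^2$,
\[
R(\delta_\varphi,\be)=\frac{a^2\sigma_{yy}}{4}
+\int_{\HH}G_{\bt}\big(h(\bt)\big)\,d\bt .
\]
\end{lemma}

\begin{proof}
Let $M=\delta_P-(\theta_y^{(1)}+\theta_y^{(2)})/2$. By the definitions of
$\bT$ and $\thS$,
\[
\delta_\varphi-\thS=\begin{cases}
M+h(\bD)+\eta_y/2,&\text{if } \bD\in\HH,\\
M+h(-\bD)-\eta_y/2,&\text{if } -\bD\in\HH.\end{cases}
\]
The jointly normal vectors $\bZ_1+\bZ_2$ and $\bD$ are uncorrelated, so $M$
is independent of $\bD$. Also $M\sim N(-a\sigma_{yy}/4,\,\sigma_{yy}/2)$, so
$E\,e^{aM}=1$ and
\[
E\,\ell(M+x)=\ell(x)+a^2\sigma_{yy}/4,\qquad x\in\mathbb{R}.
\]
Now integrate the nonnegative loss first over $M$ and then over $\bD$,
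writing $\bD=\pm\bt$ with $\bt\in\HH$.
\end{proof}

\begin{theorem}[Main theorem]\label{main}
Let $\delta_\varphi$ be any equivariant estimator \eqref{equi}, and let
$\delta_\varphi^*$ be given by \eqref{trunc}. Under the loss \eqref{loss},
\[
R(\delta_\varphi^*,\be)\le R(\delta_\varphi,\be)
\qquad\text{whenever }\eta_x\eta_y\ge0 .
\]
At each such $\be$, the inequality is strict if and only if its left side is
finite and
\begin{equation}\label{pos}
P\big(\{\varphi(\bT)<\varphi_I(\bT)\}\cup\{\varphi(\bT)>\varphi_S(\bT)\}\big)>0 .
\end{equation}
\end{theorem}

\begin{proof}
Since $f(-\bt)=f(\bt)\exp(-\be^\intercal\bS^{-1}\bt)$, definition \eqref{uv}
gives
\begin{align*}
G_{\bt}'(0)&=a\big(e^{a\eta_y/2}-1\big)f(\bt)+a\big(e^{-a\eta_y/2}-1\big)f(-\bt)\\
&=a\big(e^{a\eta_y/2}-1\big)\big(1-e^{-(\eta_xu+\eta_yv)}\big)f(\bt).
\end{align*}
The factor $a(e^{a\eta_y/2}-1)$ has the sign of $\eta_y$. Hence, for every
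$\be$,
\begin{equation}\label{sign}
\operatorname{sgn}G_{\bt}'(0)
=\operatorname{sgn}\big(\eta_x\eta_y\,u+\eta_y^2\,v\big).
\end{equation}
The truncation \eqref{trunc} replaces $h=\varphi-\varphi_P$ by $0$ on the set
\[
A=\{\bt\in\HH:\ hu>0\text{ and }hv>0\},
\]
and leaves it unchanged elsewhere. If $\eta_x\eta_y\ge0$ and $\bt\in A$, then
$h(\bt)G_{\bt}'(0)\ge0$ by \eqref{sign}, and strict convexity gives
\[
G_{\bt}\big(h(\bt)\big)>G_{\bt}(0)+h(\bt)\,G_{\bt}'(0)\ge G_{\bt}(0).
\]
The risk inequality follows from Lemma \ref{risk}. It is strict exactly when
the smaller integral is finite and $A$ has positive Lebesgue measure. The
latter condition is \eqref{pos}, since $\bT$ has the positive density
$f(\bt)+f(-\bt)$ on $\HH$.
\end{proof}

\begin{remark}
Arshad et al.\ (2019) state \eqref{pos} with weak inequalities between
$\varphi$ and the bounds. The risk inequality above needs neither version.
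For a strict improvement the weak version is not enough, because
$\varphi=\varphi_P$ satisfies it and is unchanged by truncation.
\end{remark}

\begin{remark}
The same sign also bounds the gain from below. Expanding $\ell$ gives
\[
G_{\bt}(x)-G_{\bt}(0)=\ell(x)\{f(\bt)+f(-\bt)\}+\frac{e^{ax}-1}{a}\,G_{\bt}'(0),
\]
and $(e^{ax}-1)/a$ has the sign of $x$. Taking $x=h(\bt)$ and integrating
over $A$, we obtain
\[
R(\delta_\varphi,\be)\ge R(\delta_\varphi^*,\be)
+E\,\ell(\delta_\varphi-\delta_\varphi^*)
\qquad\text{whenever }\eta_x\eta_y\ge0 .
\]
\end{remark}

\section{Risk Comparisons for Oppositely Ordered Means}

In this section we show that no point can be added to the parameter set of
Theorem \ref{main}.

\begin{theorem}\label{sharp}
Fix $a\ne0$, $\bS$ and $\be$ with $\eta_x\eta_y<0$. There is an equivariant
estimator $\delta_\varphi$ satisfying \eqref{pos} for which
$R(\delta_\varphi,\be)<R(\delta_\varphi^*,\be)<\infty$.
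\end{theorem}

\begin{proof}
The map $\bt\mapsto(u,v)$ is an affine bijection of $\mathbb{R}^2$, with
$t_1=\sigma_{xx}u+\sigma_{xy}(v-a/2)$. Take $v=-1$, and take $u<0$ with $|u|$
so large that $t_1<0$ and $\eta_x\eta_yu+\eta_y^2v>0$. At this point
$G_{\bt}'(0)>0$ by \eqref{sign}, so $G_{\bt}(-\varepsilon)<G_{\bt}(0)$ for
some $\varepsilon>0$. By continuity, this inequality and the inequalities
$u<0$, $v<0$ hold throughout some disc $B\subset\HH$. Let
$\varphi=\varphi_P-\varepsilon\mathbf{1}_B$. Then \eqref{pos} holds and
$\delta_\varphi^*=\delta_P$, which has finite risk. Lemma \ref{risk} gives
$R(\delta_\varphi,\be)<R(\delta_P,\be)$.
\end{proof}

The failure also occurs for the natural estimator $Y_{[2]}$.

\begin{example}
Let $\bS$ be the identity matrix, $a=-1$ and $\varphi=0$. Then
$\delta_\varphi=Y_{[2]}$, and $\delta_\varphi^*$ is ``Improved estimator 4''
of Arshad et al.\ (2019). Here $u=t_1$, $v=t_2-\frac12$ and
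$h=-\frac{t_2}{2}-\frac14$. Thus $A=\{\bt\in\HH:|t_2|<\frac12\}$, and
$-\frac12<h<0$ on $A$. Take $\be=(-k,2)^\intercal$, and let $g$ be the
density of $N(0,2)$. By Lemma \ref{risk},
\begin{align*}
R(\delta_\varphi^*,\be)-R(\delta_\varphi,\be)
&=\Phi\Big(\frac{k}{\sqrt2}\Big)
\int_{-1/2}^{1/2}\{\ell(1)-\ell(h+1)\}\,g(t_2-2)\,dt_2\\
&\quad+\Phi\Big(-\frac{k}{\sqrt2}\Big)
\int_{-1/2}^{1/2}\{\ell(-1)-\ell(h-1)\}\,g(t_2+2)\,dt_2 .
\end{align*}
Both integrals are finite and do not depend on $k$. The first is positive,
because $0<h+1<1$. Hence the truncated estimator has larger risk than
$Y_{[2]}$ for all sufficiently large $k$.
\end{example}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Arshad, M., Abdalghani, O. and Meena, K. R. (2019). Estimation after
selection from bivariate normal population using LINEX loss function.
arXiv:1911.05422.

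\item Brewster, J. F. and Zidek, J. V. (1974). Improving on equivariant
estimators. \emph{Annals of Statistics} 2, 21--38.

\item Dahiya, R. C. (1974). Estimation of the mean of the selected
population. \emph{Journal of the American Statistical Association} 69,
226--230.

\item Lehmann, E. L. and Casella, G. (1998). \emph{Theory of Point
Estimation}, 2nd edition. Springer, New York.

\item Masihuddin and Misra, N. (2022). Estimation of the selected treatment
mean in two-stage drop-the-losers design. arXiv:2209.08567.

\item Misra, N. and van der Meulen, E. C. (2003). On estimating the mean of
the selected normal population under the LINEX loss function.
\emph{Metrika} 58, 173--183.

\item Mohammadi, Z. and Towhidi, M. (2017). Estimating the parameters of a
selected bivariate normal population. \emph{Statistics and Probability
Letters} 122, 205--210.

\item Parsian, A. and Farsipour, N. S. (1999). Estimation of the mean of the
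selected population under asymmetric loss function. \emph{Metrika} 50,
89--107.

\item Putter, J. and Rubinstein, D. (1968). On estimating the mean of a
selected population. Technical Report 165, Department of Statistics,
University of Wisconsin.

\item Zellner, A. (1986). Bayesian estimation and prediction using asymmetric
loss functions. \emph{Journal of the American Statistical Association} 81,
446--451.
\end{list}

\end{document}
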